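# The Optimal Learning Rate for Exploration in Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how to tune the learning rate of classical Q-learning so as to minimize its exploration-exploitation loss. Consider $K$ episodes of a task with $N$ state-action pairs, at most $H$ steps per episode and returns in $[0,1]$. Over all count-based learning rates, initial values and ε-greedy schedules, the least worst-case regret is $N^{1/d}K^{1-1/d}$ for an explicit $d\in(2,3]$, up to logarithms and a factor $H^{1/3}$. The exponent of $K$ rises from $1/2$ to $2/3$ as $H$ grows to $\frac13\ln(K/N)$, and then stays there. Beyond this depth a constant rate gives regret $\tilde O((NHK^2)^{1/3})$, which is optimal in all three parameters among greedy tunings with nonincreasing rates and polynomially bounded initial value. The barrier disappears when the rate may depend on the temporal-difference error. Its sign alone gives regret $\tilde O(H\sqrt{NK})$, and its size gives $\tilde O(\sqrt{HNK})$.

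## 1 - Introduction

After taking action $a$ in state $s$ and observing a reward $r$ and a next state $s'$, Q-learning (Watkins & Dayan, 1992) performs the update

$$Q(s,a)\leftarrow Q(s,a)+\alpha\delta,\qquad \delta=r+\max_{a'}Q(s',a')-Q(s,a).\qquad\text{Eqn(1)}$$

When actions are chosen from the table, the learning rate $\alpha$ also decides what is explored. Osei Bonsu (2024) asks which $\alpha$ minimizes the resulting loss, and proposes a value near $0.707$ by a geometric balancing argument. We answer this question with the loss measured by regret. Earlier episodic bounds are quoted in the normalization of Section 2.

Little is known about the regret of the unmodified algorithm. Koenig and Simmons (1993) analyze deterministic tasks. Even-Dar and Mansour (2001) show that greedy Q-learning with sufficiently large initial values converges to a near-optimal policy. Singh et al. (2026) obtain a regret exponent near $9/10$ for smoothed ε-greedy Q-learning in discounted problems, under an irreducibility assumption.

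Better bounds have required changing the algorithm. Jin et al. (2018) add confidence bonuses and obtain $\tilde O(\sqrt{HNK})$ plus lower-order terms. Zhang et al. (2020) also add variance reduction and reach the minimax rate $\tilde O(\sqrt{NK})$ for large $K$. The closest work on exploring through the learning rate is Tiapkin et al. (2023). They obtain $\tilde O(H\sqrt{NK})$ using random rates, an ensemble of tables and repeated optimistic resets.

We keep Eqn(1) and a single table. Theorem 1 gives the best schedule, and Theorems 2 and 3 prove that it is best. Theorem 4 shows that error-dependent rates overcome these lower bounds, and improves the bound of Tiapkin et al. by a factor $\sqrt H$.

## 2 - Key Definitions

1. Task:
   - Each state has a height $h(s)\in\{1,\dots,H\}$. The terminal state $\dagger$ has height and value $0$. An action yields a random outcome $(r,s')$ with $r\ge0$ and $h(s')<h(s)$, so episodes may have different lengths.
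   - There are at most $N$ state-action pairs, and the total reward along every possible path is at most $1$. Start states are drawn independently from a fixed distribution. There is no discounting.
   - The usual model with $S$ states, $A$ actions and $H$ stages is included, with $N=SAH$ and rewards divided by $H$.

2. Regret:
   - Let $Q^*,V^*$ be the optimal values, $V(s)=\max_aQ(s,a)$, and $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. If episode $k$ starts at $s_k$ and has return $G_k$, then
$$\mathrm{Reg}=\mathbb E\sum_{k=1}^K\big(V^*(s_k)-G_k\big)=\mathbb E\sum_{\text{all steps}}\mathrm{gap}(s,a).$$
   - We assume $K>N\ge2$ and $H\ge2$, and put $\iota=\ln(2HNK^2)$. An event of probability at most $NKe^{-\iota}$ contributes at most $1$ to either expectation. The letters $c,C$ denote positive absolute constants.

3. Classical Tuning:
   - All entries start at a value $M\ge0$, and the $n$-th update of any pair uses a rate $\alpha_n\in[0,1]$.
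   - At each step of episode $k$, the agent makes a uniformly random *exploratory move* with probability $\epsilon_k$. Otherwise it maximizes $Q(s,\cdot)$, breaking ties uniformly. The tuning is *greedy* if all $\epsilon_k=0$.
   - The numbers $M,\alpha_n,\epsilon_k$ may depend arbitrarily on $N,H,K$.
   - For any rates in $[0,1]$ we have $0\le Q\le M+1$. Indeed, by induction $Q(s,a)$ is at most $M$ plus the largest possible return from $s$.

4. Weights:
   - Put $p_n=\prod_{i\le n}(1-\alpha_i)$ and $w_{n,i}=\alpha_i\prod_{i<j\le n}(1-\alpha_j)$, so that $p_n+\sum_iw_{n,i}=1$. We may draw the i.i.d. outcomes $(r_i,s_i')$ of each pair in advance. Its entry after $n$ updates is
$$Q_n=p_nM+\sum_{i\le n}w_{n,i}\big(r_i+V(s_i')\big),\qquad\text{Eqn(2)}$$
   where $V(s_i')$ is read at the time of the $i$-th update.

5. Critical Exponent:
   - Let $d=2+\rho-\rho\ln\rho$ for $\rho\in(0,1]$. The ratio $\rho/d$ has derivative $(2+\rho)/d^2$ and increases from $0$ to $1/3$. We fix $\rho$, $\beta$ and $\Lambda$ by
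$$\frac\rho d=\min\Big\{\frac13,\frac{H}{\ln(K/N)}\Big\},\qquad \beta=(N/K)^{1/d},\qquad\Lambda=\ln(1/\beta).$$
   - These definitions give
$$\rho=\min\{1,H/\Lambda\},\qquad (e/\rho)^{\rho\Lambda}=\beta^{2-d},\qquad N\beta^{1-d}=K\beta=N^{1/d}K^{1-1/d}.\qquad\text{Eqn(3)}$$

6. Random Signs:
   - The Paley-Zygmund inequality states that $\Pr(Y\ge x\,\mathbb EY)\ge(1-x)^2(\mathbb EY)^2/\mathbb EY^2$ for $Y\ge0$ and $x\in[0,1]$. For independent uniform signs $\zeta_i$, the sum $S=\sum w_i\zeta_i$ is symmetric and has $\mathbb ES^4\le3\|w\|_2^4$. Taking $Y=S^2$ gives
$$\Pr\big(S\le-\|w\|_2/2\big)\ge3/32.\qquad\text{Eqn(4)}$$

## 3 - Theorem 1: Greedy Q-learning explores efficiently with a suitable learning rate.

*The following hold for greedy tunings on every task.*

*(a) With $M=1$ and a constant rate $\alpha\in(0,1]$,*
$$\mathrm{Reg}\le N/\alpha+K\sqrt{H\alpha\iota/2}+1.$$
*In particular, $\alpha=(N/K)^{2/3}(H\iota)^{-1/3}$ gives $\mathrm{Reg}\le2(NH\iota K^2)^{1/3}+1$.*

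*(b) With $M=2$ and $\alpha_n=1/(1+b+(1-\rho)n)$, where $b=\iota\beta^{-1-\rho}$,*
$$\mathrm{Reg}\le(2H^2+6H\iota)\,N^{1/d}K^{1-1/d}+1.$$

Proof:

### 3.1 - Constant Rate

As in Koenig and Simmons (1993), we follow the sum of all entries. Since actions are greedy, the errors $\delta$ of episode $k$ add up to $G_k-V(s_k)$, with $V$ read at the start of the episode. The sum of all entries starts at no more than $N$ and stays nonnegative. Hence
$$\sum_k\big(V(s_k)-G_k\big)\le N/\alpha.$$

It remains to bound $V$ from below. We compare it with an exponential utility (Howard & Matheson, 1972). Let $G_s$ be the return of an optimal policy $\pi^*$ from $s$, and for $\lambda>0$ put
$$W(s)=-\lambda^{-1}\ln\mathbb E e^{-\lambda G_s}.$$
Then $W\le1$, and Hoeffding's lemma gives $W\ge V^*-\lambda/8$.

For the pair $(s,\pi^*(s))$, the variables $X_i=r_i+W(s_i')-W(s)$ are independent and satisfy $\mathbb Ee^{-\lambda X_i}=1$. Since $w_{n,i}\le\alpha$, Jensen's inequality gives $\mathbb E\exp(-\frac\lambda\alpha\sum_iw_{n,i}X_i)\le1$. So, except with probability $NKe^{-\iota}$, we have $\sum_iw_{n,i}X_i\ge-\alpha\iota/\lambda$ for all $s$ and all $n\le K$.

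By Eqn(2),
$$Q_n-W(s)=p_n(1-W(s))+\sum_iw_{n,i}X_i+\sum_iw_{n,i}(V-W)(s_i').$$
Induction on the height gives $V(s)\ge W(s)-h(s)\alpha\iota/\lambda$ at all times. Taking $\lambda=\sqrt{8H\alpha\iota}$ yields $V\ge V^*-\sqrt{H\alpha\iota/2}$, which proves (a).

### 3.2 - Decaying Rate

Put $\kappa=1-\rho$ and $t_n=1+b+\kappa n$. Since $w_{n,i}/w_{n,i+1}=(t_{i+1}-1)/t_i\le1$, we have $\sum_iw_{n,i}^2\le\alpha_n$. Also
$$(1-\alpha_i)^{-\kappa}\le1+\frac{\kappa}{b+\kappa i}\le\frac{b+\kappa i}{b+\kappa(i-1)}.$$
Multiplying over $i\le n$ gives $p_n^\kappa\ge b\alpha_n$. Therefore $\iota\alpha_n\le p_n^\kappa\beta^{2-\kappa}\le(p_n+\beta)^2$.

The variables $\xi_i=r_i+V^*(s_i')-Q^*(s,a)$ are independent, centered, and lie in an interval of length $1$. By Hoeffding's inequality, except with probability $NKe^{-\iota}$, we have $|\sum_iw_{n,i}\xi_i|\le p_n+\beta$ for all pairs and all $n\le K$. We work on this event. Since $M-Q^*\in[1,2]$, Eqn(2) gives
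$$-\beta\le Q_n-Q^*(s,a)-\sum_iw_{n,i}(V-V^*)(s_i')\le3p_n+\beta.\qquad\text{Eqn(5)}$$

Define an auxiliary table by $u_0=3$ and $u_n=(1-\alpha_n)u_{n-1}+\alpha_nu_n'$. Here $u_n'$ is the current auxiliary entry of the pair $(s',a')$ played next, or $0$ if the episode ends. Greedy choice gives $(V-V^*)(s')\le(Q-Q^*)(s',a')$. So induction on the height in Eqn(5) yields
$$-h(s)\beta\le(Q-Q^*)(s,a)\le u(s,a)+h(s)\beta.$$
Consequently every action played has $\mathrm{gap}(s,a)\le u(s,a)+2H\beta$.

The auxiliary update can be written as
$$t_nu_n-t_{n-1}u_{n-1}=u_n'-\rho u_{n-1}.$$
Let $U_h$ be the sum of the auxiliary entries, read before the update, over all steps at heights at most $h$. Summing the last identity over these steps gives $\rho U_h\le3N(1+b)+U_{h-1}$, with $U_0=0$. Hence, by Eqn(3),
$$U_H\le6HNb\rho^{-H}=6H\iota N\beta^{-1}(e/\rho)^{\rho\Lambda}=6H\iota K\beta.$$
There are at most $HK$ steps, so (b) follows. Q.E.D.

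## 4 - Theorem 2: No classical tuning has a better exponent.

*Let $K\ge2^{15}N$ and $N\ge\ln^2K$. For every classical tuning there is a task on which*
$$\mathrm{Reg}\ge c\,N^{1/d}K^{1-1/d}/\iota^5.$$

The tuner faces a dilemma. If the initial value is forgotten quickly, an unlucky good action is abandoned. This is the hot stove effect of Denrell and March (2001). If it is forgotten slowly, bad news travels slowly along a path. We first quantify the second effect.

A *corridor* has one state at each height $1,\dots,D$, where $D\ge2$, and is entered at the top. The action *go* pays $0$ and moves down by one. The action *stop* ends the episode. It pays $\Delta\in(0,1]$ at the top and $0$ elsewhere. Thus *go* has gap $\Delta$ at the top. Let $B_n$ be a sum of independent Bernoulli variables with means $\alpha_1,\dots,\alpha_n$.

**Lemma 1:** Suppose $p_n<1$ and $\Delta<M\Pr(B_n<D-1)$. If the top is visited $T$ times, of which $T'$ are exploratory, then *go* is played there at least $\min\{n,T-n-T'\}$ times.

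Proof: The function $f_h(j)=M\Pr(B_j<h)$ is nonincreasing in $j$. It satisfies $f_0=0$ and, for $h\ge1$,
$$f_h(0)=M,\qquad f_h(j)=(1-\alpha_j)f_h(j-1)+\alpha_jf_{h-1}(j-1).$$
At the $j$-th update of *go* at height $h$, the *go* below it has had at most $j-1$ updates. By induction, the entry of *go* at height $h$ after $j$ updates is at least $f_h(j)$.

Conditioning on the position of the first success gives $\Pr(1\le B_n<D)\ge(1-p_n)\Pr(B_n<D-1)$. So after at most $n$ updates, the top entry of *go* is at least
$$f_D(n)>Mp_n+\Delta(1-p_n).$$
Since $\Delta<M$, the right side bounds the top entry of *stop* after $n$ or more updates. Thus, while *go* has been played fewer than $n$ times, every *stop* beyond the first $n$ is exploratory. Q.E.D.

Proof of Theorem 2:

### 4.1 - Game Setup

The tuner moves first, and the environment replies with a task. The hypotheses give $\beta\le1/32$, $K\ge N\beta^{-2}$ and $N\ge4\Lambda^2$. Put
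$$D=\min\{H,\lfloor\Lambda\rfloor\},\quad A=\lceil\Lambda\rceil+1,\quad m=\Big\lfloor\frac N{AD}\Big\rfloor,\quad n=\Big\lfloor\frac1{512\beta^2}\Big\rfloor,$$
$$q=\Pr(\mathrm{Poisson}(\Lambda)\le D-2),\qquad\nu=nq.$$
Then $N/(4\Lambda^2)\le m\le N/10$ and $n\ge\beta^{-2}/1024$.

We have $(e\Lambda/D)^D\ge\beta^{2-d}/e$. For $\rho<1$ this follows from Eqn(3), because $D=\rho\Lambda$. For $\rho=1$ it follows from $\Lambda-1\le D\le\Lambda$. Using $D!\le e\sqrt D(D/e)^D$, we get
$$q\ge\beta\Lambda^{D-2}/D!\ge\beta^{3-d}/(e^2\Lambda^{5/2}).$$
Hence $m\nu\ge cK\beta/\iota^5$. It suffices to force regret $c\min\{K\beta,m\nu\}$.

Each reply consists of $m$ disjoint copies of a small task with at most $AD$ pairs. Every episode starts at the top state of a uniformly chosen copy. For a fixed copy, let $T$ count the visits to its top and $T'$ the exploratory moves there. Since $\mathbb ET=K/m\ge5120n$, Chebyshev's inequality gives $T\ge K/(2m)$ with probability at least $127/128$.

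### 4.2 - Game Environment

*Case 1: too much random play.* Let $n_1\le\infty$ be the first index with a positive rate. Suppose that $\sum_k\epsilon_k\ge m\nu/4096$ or $n_1\ge\nu/16$. Use a single state with two actions paying $0$ and $1$. Every exploratory move costs $1/2$ in expectation, and so does each of the first $n_1$ visits to a copy. Hence $\mathrm{Reg}\ge cm\nu$.

From now on neither inequality holds. Thus $p_n<1$ and $\mathbb ET'\le\nu/4096$. Call a copy *regular* if $T\ge K/(2m)$ and $T'<n/32$. By Markov's inequality, a copy is regular with probability at least $63/64$.

*Case 2: $M<1/2$.* We adapt the standard combination lock. At the top, *stop* ends the episode with reward $M+\beta/4$, while *go* enters a chain of $D-1$ states with $A$ actions each. In the chain, one action advances with reward $0$, and the others end the episode with reward $M$. Advancing from the last state instead ends the episode with reward $M$, plus a prize of $1/2$ with probability $\beta$. Thus *stop* has gap $\beta/4$.

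Couple the run on a copy with one in which prizes are withheld. In the latter, every entry except that of *stop* remains $M$. The top action is a fair coin until the $n_1$-th *stop*, and afterwards *go* requires an exploratory move. So the chain is entered at most $n_1+\mathbb ET'\le\nu/8$ times in expectation.

Each entry would win a prize with probability $\beta A^{1-D}$. This is at most $1/\nu$, because $q\le\beta(1+\Lambda)^{D-2}$. Hence, with probability at least $1/2$, the two runs agree, the copy is regular, and the chain is entered at most $\nu$ times. Then *stop* is played at least $K/(4m)$ times. Summing over copies gives $\mathrm{Reg}\ge K\beta/32$.

*Case 3: $M\ge1/2$ and $2Mp_n\le\beta$.* Use a single state. A safe action pays $1/2-\beta$, and a risky action pays $0$ or $1$ with equal probability. The safe entry never falls below $1/2-\beta$. The risky entry after $j$ updates is
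$$X_j=\tfrac12+(M-\tfrac12)p_j+\tfrac12\sum_iw_{j,i}\zeta_i.$$
For $n\le j<2n$ the weights sum to at least $1/2$, so their Euclidean norm is at least $1/(2\sqrt{2n})\ge8\beta$. By Eqn(4), with probability at least $3/32$,
$$X_j\le\tfrac12+\tfrac\beta2-2\beta<\tfrac12-\beta.$$

Call such an index $j$ *low*. The number of low indices is at most $n$ and has mean at least $3n/32$. It is therefore at least $n/32$ with probability at least $1/16$. Passing a low index requires an exploratory move. So with probability at least $1/32$, the copy is regular and the risky action is played fewer than $2n$ times. This gives $\mathrm{Reg}\ge K\beta/128$.

*Case 4: $M\ge1/2$ and $2Mp_n>\beta$.* Write $p_n=e^{-\tau}$. A Bernoulli variable of mean $\alpha_i$ is stochastically dominated by a Poisson variable of mean $-\ln(1-\alpha_i)$. Hence
$$M\Pr(B_n<D-1)\ge Me^{-\tau}\sum_{j\le D-2}\tau^j/j!\ge q/2.$$
For $\tau\le\Lambda$, the last step uses $M\ge1/2$ and the monotonicity of the Poisson law in its mean. For $\tau>\Lambda$, it uses $Me^{-\tau}>e^{-\Lambda}/2$.

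Use a corridor with $\Delta=q/4$. By Lemma 1, a regular copy plays *go* at its top at least $n$ times. Hence $\mathrm{Reg}\ge m\nu/8$. Q.E.D.

## 5 - Theorem 3: In deep tasks, decaying the learning rate cannot improve on a constant rate.

*Consider a greedy tuning with nonincreasing rates, and put $\ell=\ln((M+2)K)$. If $H\ge C\ell^3$, $N\ge2H$ and $K\ge CNH$, then on some task with two actions per state,*
$$\mathrm{Reg}\ge c\,(NHK^2)^{1/3}/\ell^3.$$

The extra factor $H^{1/3}$ comes from making the hot stove effect occur at many consecutive states.

**Lemma 2:** There is an absolute constant $C_1$ with the following property. In the setting of Theorem 3, let $M\ge1/2$, and let $1\le L_0\le H$ and $1\le t\le K/2$ be integers with $\alpha_t\ge C_1L_0\ell^2/t$. Then on some task with two actions per state, $\mathrm{Reg}\ge cK\min\{1,L_0/\sqrt t\}$.

Proof: Put
$$a=C_1L_0\ell^2/t,\quad b=\lceil8\ell/a\rceil,\quad L=\min\{L_0,b\},\quad\Delta=\frac1{1250\sqrt{Lb}},\quad\omega=K^{-7}.$$
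Since $a\le1$, and $C_1$ and $K$ are large,
$$b\le\frac{9t}{C_1L_0\ell}\le\frac t{L_0},\qquad(M+1)(1-a)^b\le\omega,\qquad L\omega\le\Delta.$$

*The task.* The states are $L,\dots,1$, and episodes start at $L$. A move from $1$ to $0$ ends the episode with an additional reward $1/4$.

- The safe action at $j$ pays $0$ and moves to $j-1$.
- The risky action pays $U$, uniform on $[0,2\Delta]$. Independently, with probability $1/(2L)$ it *jumps*: the episode ends with an additional reward $1/4+\zeta/4$, where $\zeta$ is a uniform sign. Otherwise it moves to $j-1$.

Returns are at most $1/2+2L\Delta\le1$. The numbers $v_j=V^*(j)-1/4$, with $v_0=0$, satisfy $v_j=\Delta+(1-\frac1{2L})v_{j-1}\le j\Delta$. So every safe action has gap $v_j-v_{j-1}\ge\Delta/2$.

Let $x_j$ and $z_j$ be the safe and risky entries minus $1/4$. Always $x_j\ge0$, so once $z_j<0$ the risky action at $j$ is never played again. We show that this happens at all states within $t$ episodes, with probability at least $1/2$. For this purpose we may replace all rates after the $t$-th by $\alpha_t$, so that every rate is at least $a$.

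Call $j$ *settled* if $z_j<0$ and $x_j\le j\omega$. If $1,\dots,j$ are settled, they remain so.

*Risky actions are abandoned quickly.* Start at the first episode boundary at which $1,\dots,j-1$ are settled. Divide the unused outcomes of the risky action at $j$ into blocks of length $2b$. Within a block, let $J_i$ indicate a jump, and let $w_{k,i}$ be the weight of its $i$-th update after its $k$-th. For $b<k\le2b$, the $k$-th update, if made, leaves
$$z_j\le\omega+(j-1)\omega+2\Delta+S_k/4\le3\Delta+S_k/4,\qquad S_k=\sum_{i\le k}w_{k,i}J_i\zeta_i.$$
Call the block *fatal* if $S_k<-12\Delta$ for some such $k$.

At most one block has rates both above and at most $1/L$. In any other block, we claim that with probability at least $1/40$ there is a $k\in(b,2b]$, determined by the $J_i$, with
$$\sum_{i\le k}w_{k,i}^2J_i\ge\frac1{2560Lb}.\qquad\text{Eqn(6)}$$

- If all rates exceed $1/L$, take the first jump in the second half. One exists with probability at least $1-e^{-1/2}$, and then $w_{k,k}^2>1/L^2\ge1/(Lb)$.
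- If all rates are at most $1/L$, take $k=2b$ and $Y=\sum_iw_{k,i}J_i$. Then $\mathbb EY\ge1/(4L)$ and $\mathrm{Var}\,Y\le\mathbb EY/L\le4(\mathbb EY)^2$. Paley-Zygmund gives $Y\ge1/(8L)$ with probability at least $1/20$. Markov gives $\sum J_i\le40b/L$ except with probability $1/40$. On both events, Cauchy-Schwarz gives Eqn(6).

Apply Eqn(4) conditionally on the $J_i$. Since $1/(2\sqrt{2560})>12/1250$, these blocks are fatal independently, each with probability at least $1/500$. So one of the first $g=\lceil1000\ell\rceil+1$ blocks is fatal, except with probability $K^{-2}$. By a union bound, except with probability $1/K$, every state has at most $2gb$ risky updates after all states below it are settled.

*States settle in turn.* Because $U$ is uniform, a risky update lands in $[0,L\omega]$ with conditional probability at most $L\omega/(2a\Delta)\le625K^{-4}$. There are at most $K^2$ updates, so none lands there, except with probability $625K^{-2}$.

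Exclude these two exceptional events, and suppose $1,\dots,j-1$ are settled. The next $W=(2g+1)b+1$ visits to $j$ include $b+1$ safe choices. After $b$ of them, $x_j\le j\omega$ permanently. The next one implies $z_j\le x_j\le L\omega$, and hence $z_j<0$. So $j$ is settled.

Each episode visits all states with conditional probability at least $(1-\frac1{2L})^L\ge1/2$. For large $C_1$ we have $LW\le t/16$. By Markov's inequality for the waiting time, the first $t$ episodes include $LW$ such episodes with probability at least $7/8$.

Thus all states are settled by episode $t$ with probability at least $1/2$. Every later episode then has total gap at least $L\Delta/2$. Therefore
$$\mathrm{Reg}\ge KL\Delta/8\ge cK\sqrt{L/b}\ge cK\min\{1,L_0/\sqrt t\}.$$
Q.E.D.

Proof of Theorem 3: If $\alpha_1=0$ or $M<1/2$, use one state with rewards $1/2$ and $1$. The agent either plays uniformly forever or keeps its first action. The regret is $K/4$, which suffices since $K\ge NH$.

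Otherwise put
$$m=\lfloor N/(2H)\rfloor,\qquad n=\lfloor(KH^2/N)^{2/3}\rfloor,\qquad L_0=\lfloor H/(8C_1\ell^3)\rfloor.$$
For large $C$ we have $L_0\ge1$ and $c(NHK^2)^{1/3}\le mn\le K/8$.

If $\alpha_t\ge C_1L_0\ell^2/t$ for some $t\le n$, Lemma 2 proves the theorem, because $L_0/\sqrt n\ge c(NH/K)^{1/3}/\ell^3$.

If there is no such $t$, then $\mathbb EB_n\le C_1L_0\ell^2(1+\ln n)\le H/4$. Hence $M\Pr(B_n<H-1)\ge1/4$. Use $m$ corridors with $D=H$ and $\Delta=1/8$, entered uniformly. By Chebyshev's inequality, each is entered at least $2n$ times with probability at least $1/2$. Lemma 1 gives $\mathrm{Reg}\ge mn/16$. Q.E.D.

## 6 - Theorem 4: Error-dependent learning rates give square-root regret at every depth.

*Run Eqn(1) greedily with $M=1$. The following hold on every task.*

*(a) Let $\theta=\sqrt{K/N}$. At the $n$-th update of a pair, use*
$$\alpha_n^+=\frac1{\theta+n/(H+1)}\ \text{ if }\delta>0,\qquad\alpha_n^-=\frac1{2\theta+n/(H+1)}\ \text{ if }\delta\le0.$$
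*Then $\mathrm{Reg}\le C\iota H\sqrt{NK}$.*

*(b) Let $\theta=\sqrt{HK/N}$. In place of a visit count, each pair stores a number $t$, initially $4\theta$. Use*
$$\alpha=\frac1t\Big(1+\frac{\theta\delta}t\Big),\qquad\text{and then set}\qquad t\leftarrow t+\frac{1/H+\delta^2}{400\iota}.$$
*Then $\mathrm{Reg}\le C\iota^3\sqrt{HNK}$.*

Sign-dependent rates were used for risk sensitivity by Mihatsch and Neuneier (2002), and for coordination by Matignon et al. (2007). The scale $H/n$ in (a), and the weighting by height in its proof, follow Jin et al. (2018). Accumulating squared errors is familiar from AdaGrad (Duchi et al., 2011).

By induction, both rules have rates in $[0,1]$ and $|\delta|\le2$. Write $\psi=\alpha\delta$ for the increment, and put $\eta=16H\iota/\theta$.

**Lemma 3:** Under either rule, except with probability $NKe^{-\iota}$, we have $Q\ge Q^*-\eta$ at all times.

Proof: Put $\lambda=\theta/8$. Both rules satisfy
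$$|\psi|\le2/\theta,\qquad\psi\ge a\delta+\lambda\psi^2,\qquad\text{Eqn(7)}$$
for some $a>0$ fixed before the outcome is seen.

- For (a), take $a=(\alpha_n^++\alpha_n^-)/2$. Then $\psi-a\delta=\theta\alpha_n^+\alpha_n^-|\delta|/2\ge\theta(\alpha_n^+)^2\delta^2/8$.
- For (b), take $a=1/t$. Then $\psi-a\delta=\theta\delta^2/t^2$ and $|\psi|\le3|\delta|/(2t)$.

Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, Eqn(7) gives $e^{-\lambda\psi}\le1-\lambda a\delta$.

Call an update *favorable* if the conditional mean of $\delta$ is nonnegative. Fix a pair and $k\le K$. Let $S$ be the running sum of its favorable increments after its $k$-th update. Then $e^{-\lambda S}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality and a union bound, all these sums stay at least $-\iota/\lambda$, except with probability $NKe^{-\iota}$.

On this event we prove $Q(s,\cdot)\ge Q^*(s,\cdot)-h(s)\eta/H$ by induction on the height. For a pair of height $h$, the target $r+V(s')$ always has conditional mean at least $\mu=Q^*-(h-1)\eta/H$, and $Q_0=1\ge\mu$. Suppose $Q_n<\mu$, and let $k\le n$ be the last index with $Q_{k-1}\ge\mu$. Then updates $k+1,\dots,n$ are favorable. Hence
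$$Q_n\ge\mu-2/\theta-8\iota/\theta\ge\mu-\eta/H.$$
Q.E.D.

Proof of Theorem 4: In both parts $K\eta$ is within the claimed bound, so we may assume $\eta\le1$. Stop the process before the first episode at whose start $Q\ge Q^*-\eta$ fails. By Lemma 3, this changes the regret by at most $1$.

For a step $(s,a,r,s')$ put
$$u=(Q-Q^*)(s,a)+3\eta,\quad v=(V-V^*)(s')+3\eta,\quad\xi=r+V^*(s')-Q^*(s,a).$$
Then $\delta=v-u+\xi$, and $\xi$ has conditional mean zero. The entries read at this step have not changed since the episode began, so $u,v\in[2\eta,5]$. The updated value $u^+=u+\psi$ lies in $[\eta,2u]$.

By greedy choice, each $u$ equals the preceding step's $v$ plus the current gap. The first $u$ of an episode is at least $2\eta$ plus the first gap, and the last $v$ is $3\eta$.

### 6.1 - Using the Sign of the Error

Put $t_n=1/\alpha_n^-$ and $z=H/(H+1)$. At the $n$-th update of a pair, $t_n\psi=\delta+\theta\alpha_n^+\max\{\delta,0\}$. Therefore
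$$t_nu^+-t_{n-1}u\le v-zu+\xi+2\theta\alpha_n^+.$$
Multiply by $z^{h(s)-1}$, and use $z^{h(s)-1}v\le z^{h(s')}v$. Now sum over all steps.

- The left side telescopes pair by pair, to at least $-10N\theta$.
- The terms $z^{h(s')}v-z^{h(s)}u$ of one episode add up to at most $3\eta-z^H\sum\mathrm{gap}$.
- For each pair, $\sum_n\alpha_n^+\le2H\iota$.

Since $z^H\ge1/e$, taking expectations gives
$$\mathrm{Reg}\le e\,(3K\eta+10N\theta+4NH\theta\iota)+1.$$
This proves (a).

### 6.2 - Using the Size of the Error

Rule (b) slows down at noisy pairs, so the weights must account for variance as well as height. Define
$$g(s)=1+h(s)/H+2V^*(s)-V^*(s)^2\in[1,3].$$
Expectations of a single step below are conditional on the past and on $(s,a)$. The function $\phi(y)=2y-y^2$ increases on $[0,1]$. Hence
$$\mathbb E\phi(V^*(s'))\le\mathbb E\phi(r+V^*(s'))=\phi(Q^*(s,a))-\mathbb E\xi^2,$$
and so
$$\mathbb Eg(s')\le g(s)-1/H-\mathbb E\xi^2.\qquad\text{Eqn(8)}$$

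Let
$$F_s(x)=x\ln\frac{2x}{\eta\sqrt{g(s)}}.$$
Since $1/\eta\le\sqrt K/16$, on $[\eta,10]$ we have $0\le F_s(x)\le\iota x$, $1\le F_s'\le\iota$ and $F_s''\le1/\eta$.

Let $t^+$ be the updated value of $t$. Use Taylor's theorem together with $t\psi=\delta+\theta\delta^2/t$, $1/\eta\le\theta/16$ and $F_s(u^+)\le2\iota u$. This gives
$$t^+F_s(u^+)-tF_s(u)\le F_s'(u)\delta+\frac{2\iota\theta\delta^2}t+\frac u{200}\Big(\frac1H+\delta^2\Big).\qquad\text{Eqn(9)}$$

We absorb the last term by convexity. Put $y=g(s')/g(s)$ and $\mathcal D=v\ln(v/u)-v+u$. The inequality $\ln x\le x-1$ at $x=uy/v$ gives $v\ln y\le\mathcal D+u(y-1)$. Therefore
$$F_{s'}(v)-F_s(u)-F_s'(u)(v-u)=\mathcal D-\frac v2\ln y\ge\frac{\mathcal D}2+\frac u2(1-y).$$
Since $u,v\le5$, we have $\mathcal D\ge(v-u)^2/10\ge u(v-u)^2/50$. By Eqn(8), the expectation of the right side is at least
$$\frac u{100}\Big(\mathbb E(v-u)^2+\frac1H+\mathbb E\xi^2\Big)\ge\frac u{200}\Big(\frac1H+\mathbb E\delta^2\Big).$$
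As $\mathbb E\delta=\mathbb E(v-u)$, Eqn(9) now yields
$$\mathbb E\big[t^+F_s(u^+)-tF_s(u)\big]\le\mathbb E\big[F_{s'}(v)-F_s(u)+2\iota\theta\delta^2/t\big].$$

Sum this over all steps.

- The left side telescopes pair by pair, to at least $-20N\theta\iota$.
- Since $F_s'\ge1$ and $F_s\ge0$, the terms $F_{s'}(v)-F_s(u)$ of one episode add up to at most $F_\dagger(3\eta)-\sum\mathrm{gap}\le6\eta-\sum\mathrm{gap}$.
- For each pair, $\sum\delta^2/t\le400\iota\sum(t^+-t)/t\le800\iota\ln(1+K)\le800\iota^2$.

Therefore
$$\mathrm{Reg}\le6K\eta+20N\theta\iota+1600N\theta\iota^3+1.$$
Since $N\theta=\sqrt{HNK}$ and $K\eta=16\iota\sqrt{HNK}$, this proves (b). Q.E.D.

## 7 - Stability Analysis

We now read off how the best tuning changes with depth. When $H\le\frac13\ln(K/N)$, the factors of $H$ in Theorem 1(b) are logarithmic, so it matches Theorem 2 up to logarithms. For larger $H$, Theorem 1(a) matches Theorem 2 up to logarithms and $H^{1/3}$. Theorem 3 removes the latter factor for greedy tunings with nonincreasing rates and $M\le K^{O(1)}$.

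The table gives rounded values from Definition 5, with $n_0=(1+b)/(1-\rho)$ as in Theorem 1(b).

| $H/\ln(K/N)$ | $\rho$ | Best schedule | Exponent of $K$ |
|---|---|---|---|
| near $0$ | near $0$ | about $1/(n+n_0)$ | near $1/2$ |
| $0.043$ | $0.1$ | $1.11/(n+n_0)$ | $0.571$ |
| $0.176$ | $0.5$ | $2/(n+n_0)$ | $0.649$ |
| $\ge1/3$ | $1$ | constant | $2/3$ |

The transition comes early. If $K/N\le10^9$, every $H\ge7$ lies in the last row.

In that row the optimal rate balances two losses. The exploration loss $N/\alpha$ pays for wearing down the initial values. The exploitation loss $K\sqrt{H\alpha}$ pays for good actions abandoned because of noise. Up to logarithms, they are equal at
$$\alpha^*=\Big(\frac N{K\sqrt H}\Big)^{2/3}.$$

This supports the proposal of Osei Bonsu (2024) that the best rate is a balance point, but for regret that point tends to zero with $K$. The value $0.707$ gives linear regret. For example, run it greedily with $M=1$, a safe action paying $0.4$, and a risky action paying $0$ or $1$ with equal probability. With probability $1/2$, the first risky outcome lowers that entry to $0.293$, and the action is never tried again. Hence $\mathrm{Reg}\ge(K-1)/20$.

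## 8 - Conclusions

Classical Q-learning explores efficiently with an optimistic start and a well-chosen learning rate. Its best regret exponent is an explicit function of the depth, and equals $2/3$ beyond logarithmic depth. No count-based schedule, initial value or ε-greedy schedule lowers this exponent. One bit of feedback to the learning rate, the sign of the error, lowers it to $1/2$.

The results have several limits. All tunings use $N$, $H$ and $K$. The lower bounds concern one initial value and one count-based schedule shared by all pairs, on tasks whose episodes may end early. They do not cover rates that depend on the state or the episode number, or Boltzmann exploration. Outside the setting of Theorem 3, a factor $H^{1/3}$ separates the upper and lower bounds. Finally, Theorem 4(b) remains a factor $\sqrt H$ above the minimax rate of unrestricted algorithms.
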